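\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rek}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Self-Triggered Leader-Follower Consensus of Unknown Euler-Lagrange Agents with All but Finitely Many Inter-Event Times Prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a self-triggered, model-independent algorithm that brings a network of fully actuated Euler-Lagrange agents to a stationary leader. The agents do not communicate, and each reads its sensors and changes its torque only at its own events. Agent $i$ chooses any $h_i'>h_i>0$ with irrational ratio. From every initial state the consensus errors decay exponentially, and all but finitely many inter-event times of agent $i$ equal $h_i$ or $h_i'$. Every time interval of length $L$ contains at most $L/h_i+p^2+5p+6$ of its events, where $p$ is the number of degrees of freedom. The sensing graph may be directed and switching, provided that its sufficiently long-lived edges jointly contain a spanning tree rooted at the leader, uniformly in time. We assume exact measurements, unconstrained torque, the usual inertia and Coriolis bounds, and a gravity vector that is bounded together with two derivatives. None of the bounds is known to the agents.

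We also show that the finitely many exceptions cannot be avoided when $p\ge3$. No deterministic model-independent controller whose torque updates are always at least $h>0$ apart achieves consensus for all plants, even with one follower, no gravity and continuous sensing.
\end{abstract}

\section{Introduction}
In leader-follower consensus, a group of agents must reach the state of a leader that only some of them can observe. Robot arms and many other mechanical agents obey the Euler-Lagrange equations \cite{kelly}, with coefficients that are seldom known accurately. On a digital platform their torques are held constant between events. It is then natural to ask how far apart the events can be.

Liu, Ye, Qin and Yu \cite{source} studied this problem for agents that sense relative positions and do not communicate. Their main result \cite[Theorem~3]{source} is a variable-gain algorithm that needs no model and no central tuning. It converges globally for gravity-free agents on a fixed undirected follower graph. For directed graphs they need either centrally designed gains and a known set of initial states \cite[Theorem~4]{source}, or a known regressor \cite[Theorem~5]{source}. All three algorithms sense continuously, and the lower bound obtained for the inter-event times tends to zero. That paper leaves two problems open: to remove continuous sensing, and to bound the inter-event times below by a constant.

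Other work relaxes some of these restrictions. Switching directed graphs are treated in \cite{liuhuang,wang,mei}, with a regressor and a continuously updated torque. The model-independent algorithm of \cite{ye} allows gravity and a moving leader, but it is semi-global, uses communication and has centrally designed gains. In \cite{huangmeng,fu}, events are used to schedule communication. The algorithm of \cite{abd} tolerates arbitrarily long bounded gaps in communication, while each agent's own control loop runs continuously. Sampled-data consensus is analysed in terms of an average sampling interval in \cite{zhang}.

When the input itself is held, the usual approach is to emulate a continuous-time law. This gives inter-event bounds that may depend on the plant and the initial state \cite{zhuchen}, or a period that is reduced until it is small enough \cite{ilchmann}. We know of no result that lets the designer prescribe arbitrarily long sensing and holding intervals for unknown Euler-Lagrange agents.

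\subsection{Contributions of This Paper}
Theorem~\ref{thm:main} settles both problems of \cite{source}. The algorithm is self-triggered, and its inter-event times have a positive lower bound along every trajectory. After finitely many events they take only two values, which each agent chooses freely and may make arbitrarily large. This holds even when the leader's position is an unstable equilibrium under constant torque. As in \cite[Theorem~3]{source}, convergence is global, and neither a model nor central tuning is needed. In addition, gravity and switching directed graphs are allowed (under P4 and Assumption~\ref{as:graph} below), and the errors decay exponentially, at a rate that may depend on the trajectory.

Theorem~\ref{thm:lower} shows that, with three or more degrees of freedom, no deterministic model-independent controller can prescribe a lower bound for \emph{all} inter-event times. The closest result known to us is the impossibility theorem of Xue and Guo for periodically sampled systems with an unknown drift; see \cite[Theorem~5.1]{guo}. In our theorem the controller sees the state continuously and chooses its update times, and the unforced plant conserves energy.

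Several ideas are borrowed. The increasing gain and the exponentially decaying trigger threshold follow \cite{source}. Changing the controller when a performance test fails goes back to switching adaptive control \cite{martensson,fubarmish}. Identification triggered by such a test appears in \cite{kk}, and learning local dynamics from short test inputs in \cite{ornik}. Nonuniform sampling is a known remedy for the loss of controllability under periodic sampling \cite{kreis}. Reference generators with a small-gain analysis are used in \cite{abd}, and our connectivity condition is of the type in \cite{moreau}. The main new tool is Lemma~\ref{lem:net}, a robustness estimate for switching networks that is independent of the ratios between the agents' gains.

\subsection{Structure of the Rest of the Paper}
Section~\ref{sec:back} contains preliminaries and the problem statement. Section~\ref{sec:main} presents and analyses the algorithm, Section~\ref{sec:lower} gives the impossibility result, and Section~\ref{sec:conc} concludes. The lemmas and Theorem~\ref{thm:lower} are proved in the appendices.

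\section{Background and Problem Statement}\label{sec:back}
\subsection{Notations and Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf e_1,\dots,\mathbf e_p$ for the standard basis of $\mathbb R^p$. The function $\sat$ clips each component to $[-1,1]$, $\col$ stacks its arguments, and $A^\dagger$ is the pseudoinverse of $A$. The left limit of $x$ at $t$ is $x(t^-)$.

Given $h'>h>0$ with $h'/h$ irrational, let $0=s_0<s_1<\dots<s_6$ have the successive differences $h,h',h,h,h',h'$. For $p\times p$ matrices $B$ and $G$, put
\begin{equation}\label{eq:F}
F=\begin{bmatrix}0&I&0\\0&0&B\\0&-G&0\end{bmatrix},\quad
E=\begin{bmatrix}0\\0\\I\end{bmatrix},\quad
J=\begin{bmatrix}I\\0\\0\end{bmatrix},\quad
H=\begin{bmatrix}I&0&0\\0&I&0\end{bmatrix},
\end{equation}
\[
\mathcal O=\col(H,\,He^{Fs_1},\,He^{Fs_2}),\qquad
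\mathcal R=\big[e^{F(s_6-s_2)}E,\ \dots,\ e^{F(s_6-s_6)}E\big].
\]

\begin{lem}\label{lem:rank}
If $B$ is symmetric positive definite and $G$ is symmetric, then $\mathcal O$ and $\mathcal R$ have rank $3p$.
\end{lem}
\begin{proof} See Appendix~\ref{app:back}. \end{proof}

\subsection{Graph Theory}
The sensing graph $\mathcal G(t)$ has vertices $0,1,\dots,n$, where $0$ is the leader. An edge $(j,i)$ means that follower $i$ can sense agent $j\ne i$, and $\mathcal N_i(t)$ is the set of such $j$. A set of edges is \emph{rooted} if it contains a directed spanning tree with root $0$.

We will need a result on the following asynchronous recursion on $[t_*,\infty)$. Let $r_0\equiv0$. For $i\ge1$, the vector $r_i$ is constant except at the update times of $i$, where
\begin{equation}\label{eq:net}
r_i(t)=r_i(t^-)+\frac1{m_i(t)}\Big[\sat\Big(\sum_{j=0}^n w_{ij}(t)r_j(t^-)-r_i(t^-)\Big)+\nu_i(t)\Big].
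\end{equation}
Suppose that, for some $\underline h,T>0$:
\begin{enumerate}[label=N\arabic*]
\item The update times of each follower are at least $\underline h$ apart.
\item Each $w_{ij}$ is zero or at least $1/n$, and $\sum_jw_{ij}=1$. For every $t\ge t_*$, the pairs $(j,i)$ with $w_{ij}>0$ at some update of $i$ in $(t,t+T]$ form a rooted set.
\item $0\le m_i(t)-m_i(s)\le 1+(t-s)/\underline h$ for $t\ge s\ge t_*$.
\end{enumerate}

\begin{lem}\label{lem:net}
There are $m^*>1$ and $\gamma\in(0,\frac12]$, depending only on $n,T,\underline h$, such that the following holds whenever N1--N3 hold and all $m_i\ge m^*$.
\begin{enumerate}[label=(\alph*)]
\item Let $t_*\le a\le b$ and $R\ge0$. Let $\beta:\mathbb R\to(0,\frac12]$ be nonincreasing, with
\begin{equation}\label{eq:slow}
\beta(t-T)\le(1+\gamma/m_i(t))\,\beta(t)\quad\text{for all $i$ and all }t\in[a,b].
\end{equation}
Suppose that $\|r_i(a)\|_\infty\le R+\beta(a)$ for all $i$, and that $\|\nu_i(t)\|_\infty\le\gamma\beta(t)$ at all updates in $(a,b]$. Then $\|r_i(t)\|_\infty\le R+3\beta(t)$ on $[a,b]$ for all $i$.
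\item If all $\nu_i(t)\to0$, then all $r_i(t)\to0$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix~\ref{app:back}. \end{proof}

\subsection{Euler-Lagrange Systems}
Follower $i$ has coordinates $q_i\in\mathbb R^p$, velocity $v_i=\dot q_i$ and dynamics
\begin{equation}\label{eq:EL}
M_i(q_i)\dot v_i+C_i(q_i,v_i)v_i+g_i(q_i)=\tau_i .
\end{equation}
Here $M_i$ is $C^1$, $C_i$ is locally Lipschitz and $g_i$ is $C^2$. The following properties hold with unknown positive constants.
\begin{enumerate}[label=P\arabic*]
\item $M_i$ is symmetric and $k_mI\le M_i(q)\le k_MI$.
\item $\|C_i(q,v)\|\le k_C\|v\|$.
\item $\dot M_i=C_i+C_i^\top$.
\item $g_i$ is a gradient, and $g_i$, $Dg_i$ and $D^2g_i$ are bounded by $k_g$.
\end{enumerate}
Properties P1--P3 and the bound on $g_i$ are assumed in \cite{source}. Property P4 is trivial when $g_i=0$, as in \cite[Theorems~3 and 4]{source}. It holds for arms with revolute joints, whose potential is smooth and periodic. Linearity in the parameters is not assumed.

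By P1--P3, $M_i^{-1}$ is globally Lipschitz and $\frac{d}{dt}(v_i^\top M_iv_i)=2v_i^\top(\tau_i-g_i)$. Hence, for a constant $c$,
\begin{equation}\label{eq:energy}
\|v_i(t)\|\le c\Big(\|v_i(s)\|+\int_s^t(\|\tau_i\|+1)\Big),\qquad t\ge s .
\end{equation}
In particular, no solution escapes in finite time under a constant torque.

\subsection{Problem Statement}
The leader rests at $q_0$, and the objective is $q_i\to q_0$ and $v_i\to0$ for all $i$. An \emph{event} of agent $i$ is an instant at which it reads any sensor or changes its torque. Each event time must be computed at the preceding event. At an event the agent can read $v_i$, its displacement $q_i-q_i(0)$, and $q_j-q_i$ for $j\in\mathcal N_i(t)$. All of this is available in \cite{source}, where $v_i$ is measured continuously and can be integrated.

Agent $i$ chooses any $h_i'>h_i>0$ with $h_i'/h_i$ irrational. Put
\[
N=p^2+5p+5,\qquad \Delta_i=(N+3)h_i'+N .
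\]
The agent will sense its neighbours at least once every $\Delta_i$ time units. An edge with a shorter life may be missed, which explains the form of the next assumption.

\begin{assumption}\label{as:graph}
There is $T>0$ such that, for every $t\ge0$, the edges $(j,i)$ that are present throughout some closed subinterval of $(t,t+T]$ of length $\Delta_i$ form a rooted set.
\end{assumption}
Every fixed graph with a spanning tree rooted at the leader satisfies this assumption, for all choices of $h_i,h_i'$. The agents know neither $T$ nor $n$.

\section{Main Result: A Self-Triggered, Model-Independent Controller on Switching Directed Networks}\label{sec:main}
\subsection{Main Result}
We describe one agent and drop its index. It stores a waypoint $r$, a gain $\mu$ and a local model $(B,G)$, which estimates $(M^{-1},Dg)$ and determines $F,\mathcal O,\mathcal R$ through \eqref{eq:F}. Initially $r=q(0)$, $\mu=2$, $B=I$, $G=0$ and $\tau=0$. Only differences of positions are used, so $r$ can be stored relative to $q(0)$.

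The agent works in rounds $k=1,2,\dots$. Round $k$ starts at time $t_k$ with waypoint $r_k$ and gain $\mu_k$, and $t_1=0$. The torque is held until the \emph{test time} $\sigma_k=t_k+s_2$. The readings of $\col(q-r_k,v)$ at $t_k$, $t_k+s_1$ and $\sigma_k$ are stacked into $Z_k\in\mathbb R^{6p}$. At $\sigma_k$ the agent also senses its neighbours and computes
\begin{equation}\label{eq:d}
y_k=\frac1{|\mathcal N(\sigma_k)|}\sum_{j\in\mathcal N(\sigma_k)}(q_j(\sigma_k)-r_k),\qquad d_k=\frac{\sat(y_k)}{\mu_k},
\end{equation}
with $y_k=0$ if it has none. It moves the waypoint to $r=r_k+d_k$ and evaluates the trigger function
\begin{equation}\label{eq:trigger}
f_k=\|Z_k\|+\|d_k\|-\mu_k^{-1/2}\exp(-\sigma_k/\mu_k^2).
\end{equation}

\emph{Regular round ($f_k\le0$).} The agent computes
\begin{equation}\label{eq:U}
U_k=\col(u_2,\dots,u_6)=\mathcal R^\dagger\big(Jd_k-e^{Fs_6}\mathcal O^\dagger Z_k\big)
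\end{equation}
and adds $u_l$ to its torque at $t_k+s_l$, for $l=2,\dots,6$. The gain and the model are unchanged, and $t_{k+1}=t_k+s_6$.

\emph{Calibration round ($f_k>0$).} The agent sets $\mu_{k+1}=\mu_k+1$ and $\varepsilon=e^{-\sigma_k}$, and holds its torque for a further time $(N+1)h$. It then uses two operations.
\begin{itemize}
\item \emph{Probe.} Read $v$, and put $W=1+\|v\|$ and $\delta=\varepsilon^2/W^3$. Apply $\mathbf e_l/\delta$ for time $\delta$, for $l=1,\dots,p$ in turn. Let $\hat B$ be the symmetric part of the matrix whose columns are the $p$ velocity increments, or $I$ if this is not positive definite. With the current $v$, apply $-\hat B^{-1}v/\delta$ for time $\delta$. Finally apply zero torque for time $\varepsilon$, and put $\hat g=-\hat B^{-1}\Delta v/\varepsilon$, where $\Delta v$ is the velocity increment in this last step.
\item \emph{Shift$(b)$.} With the latest $\hat B$, apply $2\hat B^{-1}b/\varepsilon^2$ for time $\varepsilon$.
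\end{itemize}
The \emph{calibration} is the sequence
\[
\text{Probe},\ \text{Shift}(r-q),\ \text{Probe},\ \text{Shift}(\varepsilon\mathbf e_1),\ \text{Probe},\ \dots,\ \text{Shift}(\varepsilon\mathbf e_p),\ \text{Probe}.
\]
It has $(p+2)^2+p+1=N$ intervals, each of length at most $1$. Let $\hat g_0,\dots,\hat g_p$ be the outputs of its last $p+1$ probes. At its end, which is $t_{k+1}$, the agent sets $\tau=\hat g_p$ and $B=\hat B$. It takes for $G$ the symmetric part of the matrix with columns $(\hat g_l-\hat g_{l-1})/\varepsilon$. If $\|q-r\|>\mu_{k+1}^{-1/2}$ at that time, it \emph{resets} the waypoint to $r=q$.

Two lemmas describe the effect of a round. During round $k$, define
\[
\xi(t)=\col(q-r_k,\ v,\ \tau-g(q)),\qquad \xi_k=\xi(t_k),\qquad \chi_k=\|\xi_k\|+\|d_k\|,
\]
where $\tau$ is right-continuous. Let $\mathcal K$ be the compact set of symmetric pairs $(B,G)$ with $I/(2k_M)\le B\le 2I/k_m$ and $\|G\|\le k_g+1$. The constants $c$ depend only on $p$, the $h_i,h_i'$ and the bounds in P1--P4. In the lemmas, ``small'' means below a positive threshold that depends only on the same data.

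\begin{lem}\label{lem:round}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $A(t)$ be $\|\xi_k\|$ plus the norms of the torque increments in $(t_k,t]$. Up to the end of a regular round, or up to the start of the calibration, $\|\xi(t)\|\le cA(t)$ provided $A(t)$ is small.
\item If $\|\xi_k\|$ is small, then $\|Z_k\|\le c\|\xi_k\|$ and $\|\xi_k\|\le c\|Z_k\|$.
\item In a regular round with $(B,G)\in\mathcal K$, we have $\|U_k\|\le c(\|Z_k\|+\|d_k\|)$. If also $\chi_k$ is small, then
\[
\|\xi_{k+1}\|\le c(\rho_k+\chi_k)\chi_k,\qquad \rho_k=\|B-M^{-1}(r_k)\|+\|G-Dg(r_k)\|.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:cal}
Let $\varepsilon$ be small.
\begin{enumerate}[label=(\alph*)]
\item From any starting state, the calibration ends with $(B,G)\in\mathcal K$ and
\[
\|v\|+\|\tau-g(q)\|+\|B-M^{-1}(q)\|+\|G-Dg(q)\|\le c\varepsilon .
\]
\item If it starts with $\|q-r\|=D\le1$, then $\|q-r\|\le c(D+\varepsilon)$ throughout, and $\|q-r\|\le c(D^2+\varepsilon)$ at its end, before any reset.
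\end{enumerate}
\end{lem}
Both lemmas are proved in Appendix~\ref{app:main}. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let the followers \eqref{eq:EL} satisfy P1--P4 and run the above algorithm, with arbitrary $h_i'>h_i>0$ of irrational ratio. Let Assumption~\ref{as:graph} hold. Then, for every initial state and every follower $i$:
\begin{enumerate}[label=(\roman*)]
\item every time interval of length $L$ contains at most $L/h_i+p^2+5p+6$ events of agent $i$;
\item all but finitely many inter-event times of agent $i$ equal $h_i$ or $h_i'$, and so its inter-event times have a positive minimum;
\item $q_i-q_0$, $v_i$ and $\tau_i-g_i(q_0)$ tend to zero exponentially.
\end{enumerate}
The number of exceptions and the minimum in (ii), and the constants in (iii), may depend on the plants, the graph, the chosen intervals and the initial state.
\end{theorem}

\begin{proof}
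The proof has five parts. We take $q_0=0$. Constants $\bar c$ may depend on the trajectory. We write $r_i(t)$ for the current waypoint of agent $i$, and $\tilde q_i=q_i-r_i$.

\emph{Part 1: Number of events and absence of Zeno behaviour.}
Inter-event intervals shorter than $h_i$ occur only in calibrations. Each calibration has $N$ intervals and directly follows an interval of length $(N+1)h_i$. In any run of consecutive intervals, discard the at most $N$ calibration intervals with which it may begin. The remaining intervals have average length at least $h_i$. This proves (i), and by \eqref{eq:energy} the solution exists for all $t\ge0$.

Each round lasts between $h_i$ and $\Delta_i$, and $\sigma_{k+1}-\sigma_k=t_{k+1}-t_k$. Since $\mu_k\le k+1$, the sequence $e^{-t_k/2}$ decays faster than every power of $1/\mu_k$.

Let $\mathcal F$ be the set of followers that calibrate finitely often, and $\mathcal I$ the set of the others. We will show that $\mathcal I$ is empty.

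\emph{Part 2: Agents in $\mathcal F$.}
The final model of such an agent may be inaccurate, so we argue from the trigger condition. For large $k$ the gain and the model are constant and $f_k\le0$. Thus $Z_k$, $d_k$ and, by \eqref{eq:U}, $U_k$ decay exponentially. Hence $r_k\to r^*$ exponentially and $\tau(t_k)\to\tau^*$, for some $r^*$ and $\tau^*$.

Consider the solution of \eqref{eq:EL} with constant torque $\tau^*$ and initial state $(r^*,0)$. Since $Z_k\to0$, continuous dependence shows that it returns to $(r^*,0)$ at the times $h$ and $h+h'$. It therefore has the incommensurable periods $h$ and $h'$, and is constant. So $\tau^*=g(r^*)$ and $\xi_k\to0$. Lemma~\ref{lem:round}(b) and (a) now give $\lambda_0>0$ such that
\begin{equation}\label{eq:Fbound}
\|\tilde q_i\|+\|v_i\|+\|\tau_i-g_i(q_i)\|\le\bar c\,e^{-\lambda_0t},\qquad \|d_k\|\le\bar c\,e^{-\lambda_0\sigma_k}\qquad(i\in\mathcal F).
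\end{equation}

\emph{Part 3: Agents in $\mathcal I$.}
Here $\mu_k\to\infty$. By Lemma~\ref{lem:cal}(a) and the reset rule, every sufficiently late calibration round ends with $(B,G)\in\mathcal K$ and $\|\xi_{k+1}\|\le2\mu_{k+1}^{-1/2}$. In a late regular round with $\|\xi_k\|$ small, $f_k\le0$ and Lemma~\ref{lem:round}(b),(c) give $\|\xi_k\|+\|U_k\|+\|d_k\|\le c\mu_k^{-1/2}$. Lemma~\ref{lem:round}(a) then gives $\|\xi_{k+1}\|\le c\mu_{k+1}^{-1/2}$, which is again small. By induction, $\chi_k\le c\mu_k^{-1/2}$ for all large $k$.

A late calibration therefore starts with $D\le c\chi_k$. By Lemma~\ref{lem:cal}(b) it ends with $\|q-r\|\le c(\mu_k^{-1}+\varepsilon)<\mu_{k+1}^{-1/2}$. So resets eventually stop. The same lemmas give, for large $k$,
\begin{equation}\label{eq:track}
\|\tilde q\|\le c\|\xi_k\|\ \text{ on }[t_k,\sigma_k),\qquad
\|\tilde q\|\le c(\chi_k+e^{-t_k})\ \text{ on }[\sigma_k,t_{k+1}],
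\end{equation}
and, in calibration rounds,
\begin{equation}\label{eq:calstep}
\|\xi_{k+1}\|\le c(\chi_k^2+e^{-t_k}).
\end{equation}
In particular, $\tilde q_i\to0$ for $i\in\mathcal I$.

\emph{Part 4: Convergence.}
We put the waypoints in the form \eqref{eq:net}, with the test times as update times. Let $w_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and let $w_{ii}=1$ if $\mathcal N_i$ is empty. All other weights are zero. Take $\underline h=\min_ih_i$, and take $m^*,\gamma$ from Lemma~\ref{lem:net}. For $i\in\mathcal I$, let $m_i(t)=\mu_k$ on $(\sigma_{k-1},\sigma_k]$. For $i\in\mathcal F$, let $m_i\equiv m^*$. Choose $t_*$ after the last reset and so large that all $m_i\ge m^*$. Conditions N1--N3 follow from Part~1 and Assumption~\ref{as:graph}.

Equation \eqref{eq:net} holds with $\nu_i=m_id_k-\sat(\sum_jw_{ij}r_j(t^-)-r_i(t^-))$. The term $m_id_k$ equals $\sat(y_k)$ for $i\in\mathcal I$, and differs from it by $(m^*-\mu_k)d_k$ for $i\in\mathcal F$. Since $\sat$ is $1$-Lipschitz, \eqref{eq:d} and \eqref{eq:Fbound} give, at every test time $t>t_*$,
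\begin{equation}\label{eq:omega}
\|\nu_i(t)\|_\infty\le\omega(t),\qquad \|y_k\|_\infty\le2\max_j\|r_j(t^-)\|_\infty+\omega(t),
\end{equation}
where $\omega(t)=\sum_{j\in\mathcal I}\|\tilde q_j(t^-)\|+\bar c\,e^{-\lambda_0t}$. As $\omega\to0$, Lemma~\ref{lem:net}(b) gives $r_i\to0$, and hence $q_i\to0$, for all $i$.

For an agent in $\mathcal I$, late calibrations thus take place arbitrarily close to $0$. By Lemma~\ref{lem:cal}(a), $\rho_k\to0$. Lemma~\ref{lem:round}(c) and \eqref{eq:calstep} now show that, in all late rounds of either kind,
\begin{equation}\label{eq:rec}
\|\xi_{k+1}\|\le\tfrac14(\|\xi_k\|+\|d_k\|)+ce^{-t_k}.
\end{equation}
Since $\|d_k\|\le\sqrt p/\mu_k$ and $\mu_{k+1}/\mu_k\to1$, it follows that $\limsup\mu_k\|\xi_k\|\le\sqrt p/3$.

\emph{Part 5: The calibrations stop.}
Suppose $\mathcal I\ne\emptyset$. Fix a time $a\ge t_*$ so late that all $\|r_i(a)\|_\infty\le\frac12$. We also require that, in every round of an agent in $\mathcal I$ that ends after $a$, both \eqref{eq:track} and \eqref{eq:rec} hold, and
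\begin{equation}\label{eq:late}
\|\xi_k\|\le\sqrt p/\mu_k,\qquad ce^{-t_k}\le e^{-t_k/2}/(4\mu_k),
\end{equation}
with the larger of their two constants $c$. One further condition on $a$ appears below.

Let $\bar\mu$ be an integer larger than $m^*$, than all gains in use up to time $a$, and than all gains of agents in $\mathcal F$. Let $b>a$ be the first time at which an agent with gain $\bar\mu$ finds $f_k>0$. This agent is in $\mathcal I$, and all $m_i\le\bar\mu$ on $[a,b]$. Put
\[
\lambda=\frac{\gamma}{2T\bar\mu},\qquad \beta(t)=\tfrac12\exp(-\lambda\max\{t-a,0\}).
\]
Then \eqref{eq:slow} holds. We take $\bar\mu$ so large that $\lambda\le\min\{\lambda_0,\frac12\}$ and $e^{\lambda\Delta_i}\le\frac43$ for all $i$. For agents in $\mathcal I$, write $\theta_k=\sqrt p\,\beta(t_k)/\mu_k$. Since $\mu_{k+1}/\mu_k\le\frac32$, we have $\theta_k\le2\theta_{k+1}$.

We claim that $\omega(t)\le\gamma\beta(t)$ at every test time $t\in(a,b]$ of any agent. Assume this at all test times in $(a,t)$. Lemma~\ref{lem:net}(a) with $R=0$ gives $\|r_j\|_\infty\le3\beta$ on $[a,t)$. By \eqref{eq:omega}, every agent in $\mathcal I$ satisfies
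\begin{equation}\label{eq:dk}
\|d_k\|\le7\theta_k\qquad\text{if }\sigma_k<t .
\end{equation}
For $\sigma_k\le a$, this follows instead from the saturation in \eqref{eq:d}. Starting with the round that contains $a$, we obtain
\begin{equation}\label{eq:xik}
\|\xi_k\|\le9\theta_k\qquad\text{if }t_k<t .
\end{equation}
Indeed, \eqref{eq:late} gives this in the first of these rounds, and \eqref{eq:rec}--\eqref{eq:dk} give the step $\|\xi_{k+1}\|\le4\theta_k+\frac12\theta_k\le9\theta_{k+1}$.

Let $\underline\mu(a)$ be the least gain in any round of an agent in $\mathcal I$ that ends after $a$. Substituting \eqref{eq:late}--\eqref{eq:xik} in \eqref{eq:track} yields
\[
\omega(t)\le\bar c\,\big(1/\underline\mu(a)+e^{-\lambda_0a}\big)\beta(t),
\]
where $\bar c$ depends on neither $a$ nor $\bar\mu$. The coefficient of $\beta(t)$ tends to zero as $a\to\infty$. Our last condition on $a$ is that it be at most $\gamma$. This proves the claim.

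Consequently \eqref{eq:dk} and \eqref{eq:xik} also hold in the round whose test fails at $\sigma_k=b$. By Lemma~\ref{lem:round}(b),
\[
\|Z_k\|+\|d_k\|\le c\,\theta_k\le c\,e^{a}\,\bar\mu^{-1}\exp\Big(-\frac{\gamma b}{2T\bar\mu}\Big).
\]
The time $a$ was fixed before $\bar\mu$. For large $\bar\mu$, the right side is therefore at most $\bar\mu^{-1/2}\exp(-b/\bar\mu^2)$. This means $f_k\le0$, a contradiction.

Hence $\mathcal I=\emptyset$. All late rounds are regular, which proves (ii). By Part~2 each waypoint converges exponentially, and by Part~4 its limit is $q_0$. Together with \eqref{eq:Fbound}, this proves (iii).
\end{proof}

\subsection{Discussion of the Design}
A single period $h$ would not suffice in Lemma~\ref{lem:rank}, because a held torque cannot affect the sampled state of an oscillator whose natural period is $h$. The second interval removes every such resonance, and it may be as close to $h$ as desired.

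The gain has two roles. Long holding intervals can cause large overshoot, which neighbours observe and pass on. The factor $1/\mu$ in \eqref{eq:d} weakens this loop. The gain also separates the true error, of order $\mu^{-1}$ with decay rate of order $\mu^{-1}$, from the threshold in \eqref{eq:trigger}, of order $\mu^{-1/2}$ with decay rate $\mu^{-2}$. Part~5 applies this separation to the agent with the largest gain.

\begin{rek}
Theorem~\ref{thm:main} concerns an ideal model with exact measurements and unconstrained torque. The torque is bounded along each trajectory, but the calibration pulses and the transient can be very large. We claim neither Lyapunov stability nor robustness to noise.
\end{rek}

\section{Impossibility of Prescribing All Inter-Event Times}\label{sec:lower}
We now show that the exceptions in Theorem~\ref{thm:main}(ii) are needed. Consider one follower with continuous access to $q-q_0$ and $v$. A \emph{controller with dwell time $h$} is a deterministic causal rule that maps these measurements to a piecewise constant torque, with updates $0=t_1<t_2<\cdots$. We require $t_{k+1}-t_k\ge h$ on every gravity-free plant satisfying P1--P3. The rule does not depend on the plant. Its memory and its torque are unrestricted.

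\begin{theorem}\label{thm:lower}
Let $p\ge3$ and $h>0$, and fix an initial state with $v(0)\ne0$. For every controller with dwell time $h$, there is a gravity-free plant satisfying P1--P3 on which $\|q(t)\|\to\infty$. The plant has a smooth Lagrangian $\frac12v^\top M(q)v$, with
\[
\tfrac12I\le M\le2I,\qquad k_C\le\frac{c_p}{h\|v(0)\|},
\]
where $c_p$ depends only on $p$.
\end{theorem}
\begin{proof}
We construct the trajectory first, and then choose $M$ so that the Coriolis forces steer the agent along it. The details are in Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusions}\label{sec:conc}
Under P1--P4 and joint connectivity, unknown Euler-Lagrange agents can reach a stationary leader exponentially, without communication or continuous sensing. Each agent can prescribe a bound on its average event rate from the start, and its inter-event times after a finite transient. For $p\ge3$, no deterministic model-independent controller can prescribe a minimum inter-event time from the start. We leave open whether this obstruction persists for $p\le2$, and how much of Theorem~\ref{thm:main} survives measurement noise, torque limits or a moving leader.

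\appendices
\section{Proofs for Section~\ref{sec:back}}\label{app:back}
\subsection{Lemma~\ref{lem:rank}}
Suppose $\mathcal O\zeta=0$, and write $e^{Ft}\zeta=\col(x,v,w)$. Then $x=v=0$ at the times $0$, $h$ and $h+h'$. Since $w+Gx$ is constant, the whole state is the same at these times. The solution has periods $h$ and $h'$, so it is constant. Then $Bw=\dot v=0$, and $\zeta=0$.

For $\mathcal R$, choose an orthogonal $Q$ such that $Q^\top B^{1/2}GB^{1/2}Q$ is diagonal. The substitution $x=B^{1/2}Q\bar x$, $v=B^{1/2}Q\bar v$, $w=B^{-1/2}Q\bar w$, with the same change for the input as for $w$, splits $(F,E)$ into $p$ systems with scalar $B=1$ and $G=\lambda\in\mathbb R$. Consider one of them. If its rank is less than $3$, there is a nonzero row $(c_1,c_2,c_3)$ such that $\phi(t)=(c_1,c_2,c_3)e^{Ft}E$ vanishes at
\[
0,\quad h',\quad 2h',\quad 2h'+h,\quad 2h'+2h .
\]
We have $\phi'''+\lambda\phi'=0$ and $(\phi,\phi',\phi'')(0)=(c_3,c_2,c_1-\lambda c_3)\ne0$.

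If $\lambda\le0$, then $\phi'$ vanishes identically or has at most one zero, so $\phi$ has at most two zeros. If $\lambda=\omega^2>0$, then $\phi$ is a nonzero combination of $1$, $\cos\omega t$ and $\sin\omega t$. Its zeros lie in at most two classes modulo $2\pi/\omega$. The first three times then force $\omega h'\in\pi\mathbb Z$, and the last three force $\omega h\in\pi\mathbb Z$. Each case gives a contradiction. \qed

\subsection{Lemma~\ref{lem:net}}
Write $\eta_i=1/m_i$. A superscript minus denotes the value just before an update.

\emph{Part 1: Construction of weights.}
Let $x_0\equiv1$ and $x_i(t_*)=1$. At each update of $i$ after $t_*$, put
\[
x_i=(1-\eta_i)x_i^-+\eta_i\phi_i,\qquad \phi_i=\tfrac12\sum_jw_{ij}x_j^- .
\]
Then $0<x_i\le1$. We show that $x_i\ge e^{-\Lambda}$ at all times if $m^*=\Lambda^2$ and $\Lambda\ge3$ is large enough in terms of $n,T,\underline h$.

Otherwise, let $t$ be the first time at which some $x_i<e^{-\Lambda}$. All $x_i$ are at least $e^{-2\Lambda}$ on $[t_*,t]$. Number the followers so that $m_1(t)\ge\dots\ge m_n(t)$, and put
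\[
\ell_l=2^{-l-1}\underline h\,m_l(t),\qquad K=1+T/\underline h,\qquad \vartheta=(2^{K+1}n\Lambda^2)^{-1}.
\]
Note that $2\ell_l\le\ell_{l-1}$ for $l\ge2$. We prove by induction on $l$ that
\begin{equation}\label{eq:ind}
x_l\ge(e^{-4}\vartheta^n)^l\quad\text{on }[t-\ell_l,t]\cap[t_*,t].
\end{equation}
The right side is a constant times a negative power of $\Lambda$. For large $\Lambda$ it exceeds $e^{-\Lambda}$, which is the desired contradiction.

Fix $l$ and write $m=m_l(t)$. In $(t-2\ell_l,t]$, agent $l$ has at most $m/2+1$ updates, and by N3 its gain at each is at least $m/2-1$. Its step sizes thus sum to at most $2$. Since $1-\eta\ge e^{-2\eta}$ for $\eta\le\frac12$, the variable $x_l$ loses at most a factor $e^4$ on any subinterval. This proves \eqref{eq:ind} if $t-2\ell_l<t_*$.

Otherwise, consider $\mathcal J=(t-2\ell_l,t-\ell_l]$. Call an update of $i$ \emph{steep} if $\phi_i>\Lambda^2x_i^-$. For $i\ge l$, the gain $m_i$ is nondecreasing and at most $m$ on $\mathcal J$, and $\log x_i\in[-2\Lambda,0]$. Summation by parts over the updates of $i$ in $\mathcal J$ gives
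\[
\sum m_i\log(x_i/x_i^-)\le2\Lambda m .
\]
This sum has at most $m$ terms, and each is at least $-2$. Since $m_i\ge\Lambda^2$, a steep update contributes at least $m_i\log(1+(\Lambda^2-1)/m_i)\ge(\Lambda^2-1)/2$. So agent $i$ has at most $4m/(\Lambda-1)$ steep updates in $\mathcal J$.

For large $\Lambda$, the interval $\mathcal J$ contains at least $2^{-n-2}\underline h\,m/T>4nm/(\Lambda-1)$ disjoint windows $(s,s+T]$. In one of them, no agent $i\ge l$ has a steep update. There each such agent has at most $K$ updates, and each multiplies $x_i$ by a factor in $[\frac12,2]$. If $w_{ij}>0$ at one of these updates, then $x_i^-\ge\phi_i/\Lambda^2\ge x_j^-/(2n\Lambda^2)$. Therefore
\[
\min_{[s,s+T]}x_i\ge\vartheta\min_{[s,s+T]}x_j .
\]
By N2 the window contains a path from $0$ to $l$. Follow it from its last vertex with index less than $l$, where the induction hypothesis or $x_0=1$ applies. This gives $x_l\ge\vartheta^n(e^{-4}\vartheta^n)^{l-1}$ on $[s,s+T]$. At most a factor $e^4$ is lost afterwards, and \eqref{eq:ind} follows.

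Now put $\psi_i=2-x_i\in[1,2]$ and $\gamma=e^{-\Lambda}/6$. At each update,
\begin{equation}\label{eq:psi}
\psi_i=(1-\eta_i)\psi_i^-+\eta_i\sum_jw_{ij}\psi_j^-+\eta_i\phi_i,\qquad \phi_i\ge3\gamma .
\end{equation}

\emph{Part 2: Proof of (a).}
By symmetry it suffices to bound one component of the $r_i$ from above. Let $\hat t_i$ be the last update of $i$ in $(a,t]$, or $a$ if there is none. We show by induction over the update times that
\begin{equation}\label{eq:super}
r_i(t)\le R+\psi_i(t)\beta(\hat t_i).
\end{equation}
This holds at $t=a$. Let $i$ update at $t$, and put $\beta'=(1+\gamma\eta_i)\beta(t)\le1$. By N2 every follower updates in every window of length $T$. So \eqref{eq:slow} and the induction hypothesis give $r_j^-\le R+\beta'\psi_j^-$ for all followers $j$, and this is trivial for $j=0$.

The map $(r,z)\mapsto r+\eta_i\sat(z-r)$ is nondecreasing in both arguments, so we may substitute these upper bounds in \eqref{eq:net}. They differ from each other by at most $1$, so the saturation is then inactive. By \eqref{eq:psi},
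\[
r_i(t)\le R+\beta'(\psi_i(t)-3\gamma\eta_i)+\eta_i\gamma\beta(t)\le R+\psi_i(t)\beta(t).
\]
This proves \eqref{eq:super}, whose right side is at most $R+2(1+\gamma)\beta(t)\le R+3\beta(t)$.

\emph{Part 3: Proof of (b).}
By N3 there is $A$ such that all $m_i(t)\le At$ for large $t$. Put $\alpha=\min\{1,\gamma/(2AT)\}$ and fix $\beta_0\in(0,\frac12]$. For large $a$, let $\beta(t)=\beta_0(a/\max\{t,a\})^\alpha$ and $b=6^{1/\alpha}a$. Condition \eqref{eq:slow} holds, because $(t/(t-T))^\alpha\le1+2\alpha T/t$ for $t\ge2T$. Also $\|\nu_i\|_\infty\le\gamma\beta_0/6\le\gamma\beta$ on $(a,b]$.

Apply (a) with $R=\max\{\max_i\|r_i(a)\|_\infty-\beta_0,0\}$. The norms are at most $R+3\beta_0$ on $[a,b]$, and at most $R+\beta_0/2$ at $b$. Repeat the argument from $b$. Each repetition replaces $R$ by at most $\max\{R-\beta_0/2,0\}$. Hence $\limsup\|r_i\|_\infty\le3\beta_0$, and $\beta_0$ is arbitrary. \qed

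\section{Proofs for Section~\ref{sec:main}}\label{app:main}
\subsection{Lemma~\ref{lem:round}}
Put $w=\tau-g(q)$. While the torque is held, $\dot v=M^{-1}(q)(w-Cv)$ and $\dot w=-Dg(q)v$. A torque increment $u$ adds $Eu$ to $\xi$. Both $M^{-1}$ and $Dg$ are globally Lipschitz. Hence, for any pair $(B,G)$ with mismatch $\rho_k$, between increments we have
\begin{equation}\label{eq:lin}
\|\dot\xi-F\xi\|\le c(\rho_k+\|\xi\|)\|\xi\|.
\end{equation}
By Lemma~\ref{lem:rank}, $\mathcal O^\dagger\mathcal O=I$ and $\mathcal R\mathcal R^\dagger=I$. Both pseudoinverses are continuous, and so bounded, on $\mathcal K$.

For (a) and (b), use the true pair $(M^{-1}(r_k),Dg(r_k))\in\mathcal K$, whose mismatch is zero. By \eqref{eq:lin}, $\|\dot\xi\|\le c\|\xi\|$ as long as $\|\xi\|\le1$. A round has bounded length, so Gronwall's inequality gives (a), and with it $\|Z_k\|\le c\|\xi_k\|$. Variation of constants gives $\|Z_k-\mathcal O\xi_k\|\le c\|\xi_k\|^2$. Thus $\|\xi_k\|\le c\|Z_k\|+c\|\xi_k\|^2$, and (b) follows.

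For (c), use the stored pair. The bound on $U_k$ follows from \eqref{eq:U}. By (a) and (b), $\|\xi\|\le c\chi_k$ throughout the round. By \eqref{eq:lin}, the two identities
\[
Z_k=\mathcal O\xi_k,\qquad \xi_{k+1}+Jd_k=e^{Fs_6}\xi_k+\mathcal RU_k
\]
hold up to errors of norm at most $c(\rho_k+\chi_k)\chi_k$. Substituting \eqref{eq:U} proves (c). \qed

\subsection{Lemma~\ref{lem:cal}}
All implied constants below are independent of the state.

\emph{Part 1: Probes.}
Let a probe start at position $q^*$. Consider at most $p+1$ successive torques $u/\delta$ with $\|u\|\le cW$, each applied for time $\delta$. By \eqref{eq:energy}, $\|v\|=O(W)$ and $\|q-q^*\|=O(W\delta)$. Integrating \eqref{eq:EL} shows that each changes the velocity by $M^{-1}(q^*)u+O(W^2\delta)$.

The first $p$ pulses therefore give $\hat B=M^{-1}(q^*)+O(\varepsilon^2/W)$. For small $\varepsilon$ this is positive definite with bounded inverse. The next pulse has $u=-\hat B^{-1}v=O(W)$, and leaves the velocity $O(W^3\delta)=O(\varepsilon^2)$.

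During the zero-torque step, $\|v\|=O(\varepsilon)$ by \eqref{eq:energy}, so $\|q-q^*\|=O(\varepsilon^2)$. Hence $\Delta v/\varepsilon=-M^{-1}(q^*)g(q^*)+O(\varepsilon^2)$. In summary, a probe stays within $O(\varepsilon^2)$ of $q^*$ and ends with
\begin{equation}\label{eq:probe}
v=O(\varepsilon),\qquad \hat B=M^{-1}(q^*)+O(\varepsilon^2),\qquad \hat g=g(q^*)+O(\varepsilon^2).
\end{equation}

\emph{Part 2: Shifts.}
Let Shift$(b)$ follow a probe, with $\|b\|\le2$, and put $\zeta=\|b\|+\varepsilon^2$. By \eqref{eq:energy} the speed is $O(\zeta/\varepsilon)$, so the position moves by $O(\zeta)$. Then $M^{-1}(q)\hat B^{-1}=I+O(\zeta)$ and $\dot v=2b/\varepsilon^2+O(1+\zeta^2/\varepsilon^2)$. Integrating twice shows that the total displacement is
\begin{equation}\label{eq:shift}
b+O(\|b\|^2+\varepsilon^2).
\end{equation}

\emph{Part 3: The calibration.}
Estimate \eqref{eq:probe} holds from any state, whatever the outcome of the first shift. By \eqref{eq:shift}, the starting points of the last $p+1$ probes differ successively by $\varepsilon\mathbf e_l+O(\varepsilon^2)$. By Taylor's theorem, $(\hat g_l-\hat g_{l-1})/\varepsilon=Dg(q)\mathbf e_l+O(\varepsilon)$, where $q$ is the final position. Since $Dg$ is symmetric, (a) follows.

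In (b), the first shift has $\|b\|\le D+O(\varepsilon^2)\le2$. It stays within $O(D+\varepsilon^2)$ of $r$, and by \eqref{eq:shift} it ends within $O(D^2+\varepsilon^2)$ of $r$. All other operations together move the agent by $O(\varepsilon)$. \qed

\section{Proof for Section~\ref{sec:lower}}\label{app:lower}
Take $q_0=0$. Rescale time and space so that $h=1$ and $\|v(0)\|=V_*$, where $V_*$ is a large constant. Undoing the scaling multiplies $k_C$ by $V_*/(h\|v(0)\|)$. It therefore suffices to obtain a constant bound on $k_C$. In this appendix, constants depend only on $p$.

\emph{Part 1: Realising a path.}
Let $\tau(t)$ be piecewise constant. Consider a path $q:[0,\infty)\to\mathbb R^p$ that is $C^1$, smooth between updates and injective, with $\dot q\ne0$ and $\|q\|\to\infty$. Call it \emph{admissible} if
\begin{equation}\label{eq:path}
\ddot q=\tau+\|\dot q\|^2\kappa,\qquad \kappa\perp\dot q,\qquad \|\kappa\|\le K,
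\end{equation}
where $K$ is a fixed constant and $\kappa(t)$ is smooth and supported in a locally finite family of compact intervals that contain no update.

Every admissible path is a trajectory of a plant of the required kind. To see this, take the intervals disjoint, with $\kappa=0$ near their ends. The path is properly embedded. So the corresponding arcs have disjoint normal tubes, each of which meets the path only in its own arc. On such a tube, of radius $\varrho$, define
\[
\varphi(q(t)+z)=\varpi(\|z\|/\varrho)\,\kappa(t)^\top z,\qquad z\perp\dot q(t),
\]
where $\varpi$ is a fixed smooth cutoff, equal to $1$ near $0$ and to $0$ near $1$. Put $\varphi=0$ outside the tubes. Then $\varphi$ is smooth, and on the path $\varphi=0$ and $\nabla\varphi=\kappa$. On each tube, $|\varphi|\le K\varrho$ and $\|\nabla\varphi\|\le cK+o(1)$ as $\varrho\to0$. Choose each radius so small that $|2\varphi|\le\log2$ and $\|\nabla\varphi\|\le cK+1$.

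The Lagrangian with $M=e^{2\varphi}I$ has the Coriolis matrix
\[
C=e^{2\varphi}\big[(\nabla\varphi^\top v)I+v\nabla\varphi^\top-\nabla\varphi\,v^\top\big].
\]
Properties P1--P3 hold with a constant $k_C$. On the path, \eqref{eq:EL} reduces to \eqref{eq:path}.

\emph{Part 2: Continuing the path after an update.}
Suppose the path is built up to the update $t_k$, at which the controller selects the torque $\tau=\tau_k$. Write $x=x_k=q(t_k)$ and $V=V_k=\|\dot q(t_k)\|$, and assume $V\ge V_*-1$. We continue the path for all $t\ge t_k$ under this torque.

Put $S(z)^2=V^2+2\tau^\top(z-x)$. Any smooth curve in $\{S^2>0\}$, traversed with speed $S$, satisfies the first two conditions in \eqref{eq:path}, with
\begin{equation}\label{eq:curv}
\|\kappa\|\le(\text{curvature})+\|\tau\|/S^2 .
\end{equation}
A \emph{flight} is a solution of $\ddot q=\tau$ on the energy surface $\|\dot q\|^2=S(q)^2$, which has dimension $2p-1$. The states whose flight meets a given finite union of arcs form a set of dimension at most $p+1<2p-1$. The states whose flight has zero velocity at some time form a set of dimension at most $p$. Hence almost every flight is an embedded curve with nonzero velocity that misses the given arcs. We call such a flight generic. The continuation has three stages.

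\begin{enumerate}
\item If $\|\tau\|\le V^2/4$, put $\bar x=x$. Otherwise, fly until $\tau^\top(q-x)=2\|\tau\|$, and call that point $\bar x$. This takes less than $10/V$ time and stays within distance $11$ of $x$. In this case, just after $t_k$, we use a cutoff to pass to an arbitrarily close generic flight that misses the past path, and we take $\bar x$ on it. The required $\kappa$ is arbitrarily small.

Put $W_k=S(\bar x)$. Then $W_k=V$ in the first case, and $W_k^2\ge2V^2$ in the second. In both cases $S^2\ge\max\{V^2/2,2\|\tau\|\}$ on the unit ball about $\bar x$.

\item Choose a unit vector $u$ orthogonal to both $\tau$ and $\bar x$. Inside that ball, follow a smooth curve of bounded length and curvature that starts along the current flight and ends along the ray $\bar x+su$, $s\ge0$. Continue along the ray, on which $S=W_k$.

\item Over the last unit of length before $s=V/2$, use a cutoff to merge into a generic flight that misses the past path and stage~1. Choose its initial state within $2^{-k}$ of $(\bar x+Vu/2,\,W_ku)$, and as close to it as needed. Stay on this \emph{final flight} forever.
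\end{enumerate}

By \eqref{eq:curv}, $\|\kappa\|$ is bounded by a constant, and we take $K$ larger than this constant. The connecting arcs coincide with flights near their ends. Since $p\ge3$, general position provides an arbitrarily $C^2$-small perturbation of these arcs, away from their ends, after which the whole path is injective. The path is then admissible. Its final flight begins within time $\frac12+c/V<1$ of $t_k$, if $V_*$ is large.

By Part~1 and causality, this path is the closed-loop trajectory of some plant until the next update. If there is no further update, that plant proves the theorem. Otherwise $t_{k+1}\ge t_k+1$, so the update occurs after some time $T_k>0$ on the final flight. Discard the path after $t_{k+1}$ and repeat. Since $u\perp\tau_k$,
\begin{equation}\label{eq:speed}
V_{k+1}\ge\big(W_k^2+\|\tau_k\|^2T_k^2\big)^{1/2}-2^{-k}\ge V_k-2^{-k}.
\end{equation}
So the assumption $V_k\ge V_*-1$ is preserved.

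\emph{Part 3: The path tends to infinity.}
It remains to treat the case of infinitely many updates. In step $k$, we have $\|q\|\ge\|x_k\|-15$ before the final flight, because $u\perp\bar x$. After time $t$ on the final flight, put $s=V_k/2+W_kt\ge1+t$. Then
\begin{equation}\label{eq:flight}
\big\|q-\bar x-su-\tfrac12\tau_kt^2\big\|\le2^{-k}s .
\end{equation}
By \eqref{eq:speed}, $V_k-2^{1-k}$ is nondecreasing, so $V_k$ has a limit in $(0,\infty]$.

Suppose the limit is infinite. By \eqref{eq:flight}, $\|q\|\ge u^\top q\ge V_k/4$ on the final flight, including at its endpoint $x_{k+1}$. Hence $\|q(t)\|\to\infty$.

Suppose the limit is finite. Then \eqref{eq:speed} shows that $\bar x=x_k$ for all large $k$, and that $\|\tau_k\|T_k\to0$. By \eqref{eq:flight}, on the final flight
\[
\|q\|\ge(\|x_k\|^2+s^2)^{1/2}-\epsilon_ks,\qquad \epsilon_k=\|\tau_k\|T_k+2^{-k}\to0 .
\]
Fix $L>0$. For $s\ge1$ and $z\ge0$, we have $(z^2+s^2)^{1/2}\ge\min\{z,L\}+s/(2L+1)$. So, for large $k$,
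\[
\|q\|\ge\min\{\|x_k\|,L\}+\frac1{4L+2}
\]
on the final flight, including at $x_{k+1}$. Hence all late points $x_k$ and all late final flights lie outside the ball of radius $L$. As $L$ is arbitrary, $\|q(t)\|\to\infty$.

The infinite path is therefore admissible, and Part~1 provides a single plant that realises it. By causality and uniqueness of solutions, it is the closed-loop trajectory of that plant. \qed

\end{document}
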